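# Recovering the spectral density beyond the Nyquist frequency from spatial data with rounded locations

Claude

*Autonomous unpublished manuscript*

## Abstract

Irregular spatial data are often moved to the nearest node of a grid, for computation or for confidentiality. The second moments of such data are aliased, and existing spectral estimators need either the exact sites or a shrinking grid. We study what a fixed grid loses for a stationary Gaussian field observed at Poisson sites in any dimension. First, rounding causes no aliasing in distribution: the rounded data determine every spectral density, however coarse the grid. Second, if the density is algebraic beyond a cutoff, which may lie arbitrarily far above the Nyquist frequency, it can be estimated at the same minimax rate as with exact sites. The decay rate and the covariance at each lag are then estimated at the parametric rate. Third, if the tail is only approximately algebraic, to any fixed order, consistent estimation remains possible but no polynomial rate can be guaranteed. The proofs use star-shaped Hermite moments and the uniqueness of monotone transport maps.

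## 1. Introduction

Spatial prediction rests on the covariance function of the underlying field. Since this function must be positive definite, it is convenient to estimate it through the representation
$$
C(h)=\int_{\mathbb R^d}e^{2\pi i\omega\cdot h}f(\omega)\,d\omega ,
$$
in which the constraint becomes $f\ge0$.

When the sites are irregular and known exactly, many estimators of the spectral density $f$ are available. They include smoothed periodograms for Poisson sampling [1], splines with an algebraic tail fitted by likelihood [2], lag-window estimators [3] and quadrature-weighted Fourier sums [4].

Yang and Zhu [5], building on [6], first move each observation to the nearest node of a grid, a step they call gridization. They estimate the aliased spectrum below the Nyquist frequency and subtract the aliases implied by an algebraic tail. Their theory is one-dimensional, their estimator of the decay rate uses exact distances, and their bias bound contains a term of the order of the mesh. Their method leaves two basic questions. What does gridization destroy? And is a model for the tail needed to repair the damage? These questions are unavoidable when only rounded coordinates are released.

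Earlier work suggests that much is destroyed. Shapiro and Silverman [7] showed that unrecorded jitter around a regular grid does not remove aliasing from the second moments. Inferring point-level dependence from cell-level data is a long-standing form of the change-of-support problem [8]. Work on location error [9–11] fits parametric covariance models, and recovery from unknown sites has been studied for deterministic band-limited fields [12]. We know of no earlier nonparametric identification theorem or minimax rate for the spectral density under rounding to a fixed grid.

We answer both questions for Gaussian fields in every dimension.

1. Gridized data identify the whole covariance function, with no assumption of isotropy, smoothness or tail shape (Theorem 1).
2. With an algebraic tail beyond an arbitrary cutoff, gridization costs nothing in the minimax rate (Theorem 2).
3. With a tail that is only approximately algebraic, gridization can turn a nearly parametric rate into one slower than every power of the sample size (Theorem 3).

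A tail model is therefore unnecessary for identification, but it is decisive for the rate.

Several ingredients come from elsewhere. Higher moments were used to test for aliasing in [13]. Star-shaped moments were used in [14] to recover the distribution of latent degrees in networks. The uniqueness of monotone transport maps is due to Brenier and McCann [15, 16]. Deriving stability from injectivity of a map and of its linearization is a known strategy in inverse problems [17, 18], and so is proving instability by counting degrees of freedom [19].

Section 2 describes the method and Section 3 states the results. Section 4 gives an example and Section 5 concludes. The proofs are in the appendices.

## 2. Methodology

Let $X$ be a centred stationary Gaussian field on $\mathbb R^d$ with covariance $C$. At each site $s$ of a Poisson process of intensity $\rho$ we measure $Y_s=X(s)+\varepsilon_s$. The errors are independent $N(0,\tau^2)$ variables, and $\tau=0$ is allowed. Put $\sigma^2=C(0)+\tau^2$.

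Let $q(s)$ be the node nearest to $s$, and let $Q_z$ be the closed Voronoi cell of the node $z$. The *gridized data* are the unordered pairs $(q(s),Y_s)$. Except in Theorem 1, the nodes are $\mathbb Z^d$. The mesh is then the unit of length, $Q=Q_0=[-\frac12,\frac12]^d$, and the Nyquist frequency is $\frac12$. For estimation we observe the $N=n^d$ cells with nodes in $\{1,\dots,n\}^d$, so the expected sample size is $\rho N$.

### 2.1 Second moments and aliasing

Given the cell counts, the sites are independent and uniform in their cells. Two different observations in $Q_j$ and $Q_{j+k}$ have covariance $\int_Q\int_QC(k+u'-u)\,du\,du'$. Hence the second moments depend only on $\sigma^2$ and on
$$
\sum_{j\in\mathbb Z^d}f(\omega+j)\prod_{i=1}^d\left\{\frac{\sin\pi(\omega_i+j_i)}{\pi(\omega_i+j_i)}\right\}^2. \tag{1}
$$
They cannot separate $f(\omega)$ from its aliases. The gridized data are a mixture of Gaussian vectors, however, and their higher moments carry more information.

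### 2.2 Star moments

Define the Hermite polynomials by $\sum_mH_m(y)t^m/m!=\exp(ty-\sigma^2t^2/2)$. We use the diagram formula [20, Chapter 3]. Let $Y_i$ be jointly Gaussian and centred, each with variance $\sigma^2$, and attach $m_i$ legs to vertex $i$. Then $E\prod_iH_{m_i}(Y_i)$ is a sum over the pairings of all legs in which no pair lies within one vertex. Each pairing contributes the product of the covariances of its pairs.

Take one central vertex with $M=m_1+\dots+m_r$ legs and $r$ other vertices with $m_1,\dots,m_r\ge1$ legs. The centre uses up every other leg, so the only pairings are $M!$ stars. Define the *leaf functions*
$$
v_{m,z}(u)=\int_{Q_z}C(s-u)^m\,ds .
$$
Write $\sum^{\ne}$ for a sum over tuples of distinct sites. The factorial moment formula for the Poisson process gives
$$
E\sum^{\ne}_{s_i\in Q_{z_i},\,0\le i\le r}H_M(Y_{s_0})\prod_{i=1}^rH_{m_i}(Y_{s_i})
=M!\,\rho^{r+1}\int_{Q_{z_0}}\prod_{i=1}^rv_{m_i,z_i}(u)\,du. \tag{2}
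$$
The nodes $z_i$ need not be distinct, and the sum on the left is observable. Thus the data determine the joint distribution of the leaf functions at a uniform point of a cell.

A distribution does not usually determine a function, but it does determine a monotone function. For example, let $d=1$ and $C\in L^2$. Then
$$
\sum_{l>k}v_{2,l}(u)=\int_{k+1/2-u}^\infty C(h)^2\,dh
$$
is nondecreasing in $u$. It is therefore the quantile function of its own distribution, evaluated at $u+\frac12$. Its derivative is $C(k+\frac12-u)^2$, which recovers $C^2$ between the nodes. Appendix A extends this argument to every dimension and recovers the sign.

### 2.3 The spectral density estimator

A *list* is a finite sequence $A=((k_1,m_1),\dots,(k_r,m_r))$ of nodes $k_i$ and integers $m_i\ge0$. Put
$$
S_A(j)=\sum^{\ne}_{s_i\in Q_{j+k_i}}\prod_{i=1}^rY_{s_i}^{m_i},\qquad
\mu_A=ES_A(0),\qquad \mu_{AB}(k)=E\{S_A(0)S_B(k)\}.
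$$
The quantity $\rho\sigma^2$ is one of the $\mu_A$. Every statistic in (2) is a linear combination of the $S_A$, with coefficients that are polynomials in $\sigma^2$.

Let $\mathcal F$ and $\beta$ be the parameter set and the smoothness index defined in Section 3, and put $T=N^{1/(2\beta+d)}$. Let $\hat\mu_A$ and $\hat\mu_{AB}(k)$ be the averages of $S_A(j)$ and $S_A(j)S_B(j+k)$ over the observed nodes $j$ at distance at least $2T$ from the boundary.

Fix an enumeration of the lists and an integer $p$. For large $N$, define $(\hat f,\hat\tau)$ as a measurable minimizer over $\mathcal F$ of
$$
\sum_A(\hat\mu_A-\mu_A)^2+\sum_{A,B}\sum_{|k|\le T}w_k\{\hat\mu_{AB}(k)-\mu_{AB}(k)\}^2,
\qquad w_k=(1+|k|)^{-2\beta}+T^{-d}. \tag{3}
$$
Here $A$ and $B$ range over the first $p$ lists. The estimate is always a valid spectral density. We write $\hat C$ for its covariance and $(\hat\phi,\hat\gamma)$ for its tail parameters.

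## 3. Asymptotic Results

We use the following conditions.

**(C.1)** The sites form a Poisson process of known intensity $\rho>0$. The sites, the field and the errors are independent.

**(C.2)** $C$ is continuous, and $C(h)\to0$ as $|h|\to\infty$.

**(C.3)** $f(\omega)=\phi|\omega|^{-\gamma}$ for $|\omega|\ge\omega_c$, where $\theta=(\phi,\gamma)$ lies in a compact rectangle $\Theta\subset(0,\infty)\times(d,\infty)$.

**(C.4)** $\int(1+|h|)^{2\beta}C(h)^2\,dh\le\Lambda$, where $\beta>d/2$.

Condition (C.2) holds whenever a spectral density exists. Condition (C.3) is the semiparametric model of [2, 5]. Unlike in [5], the cutoff is not tied to the grid, and $f$ need not be isotropic below it. Condition (C.4) puts $f$ in a Sobolev ball of order $\beta$.

For fixed $\omega_c>0$, $\Theta$, $\beta$, $\Lambda$ and $\tau_1\ge0$, let $\mathcal F$ be the set of pairs $(f,\tau)$ satisfying (C.3), (C.4) and $0\le\tau\le\tau_1$.

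**Theorem 1.** *Assume (C.2).*

*(a) Assume (C.1), and let the nodes be any locally finite set with bounded Voronoi cells. Then the distribution of the gridized data determines $C$ and $\tau$. For the nodes $\mathbb Z^d$, the means $\mu_A$ already determine them.*

*(b) Suppose instead that we observe $Y_k=X(k+U_k)+\varepsilon_k$ for $k\in\mathbb Z^d$. The unobserved displacements $U_k$ are independent $N(0,\varsigma^2I)$ vectors, independent of the field and the errors, with $\varsigma>0$ known. Then the distribution of $(Y_k)$ determines $C$ and $\tau$.*

**Remark 1.** The cells in (a) may be arbitrarily large compared with the range of $C$. Part (b) shows that, for Gaussian fields, the aliasing of jittered sampling found in [7] is confined to the second moments. Arbitrarily small Gaussian jitter removes it from the full distribution.

**Remark 2.** The decay in (C.2) cannot be dropped from (a). On the line, the covariances $\cos(2\pi Kh)$, $K=1,2,\dots$, all give the same gridized data. Each corresponds to a random sinusoid that completes a whole number of periods in every cell.

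**Theorem 2.** *Assume (C.1). There is an integer $p_0$ such that, for each fixed $p\ge p_0$, the estimator (3) satisfies*
$$
\sup_{\mathcal F}E\int_{\mathbb R^d}(\hat f-f)^2\le c\,N^{-2\beta/(2\beta+d)} \tag{4}
$$
*and*
$$
\sup_{\mathcal F}E\left[(\hat\gamma-\gamma)^2+(\hat\phi-\phi)^2+(\hat\tau^2-\tau^2)^2+\sup_h\frac{\{\hat C(h)-C(h)\}^2}{(1+|h|)^{2\beta}}\right]\le\frac cN \tag{5}
$$
*for a constant $c$ and all large $N$. If some member of $\mathcal F$ satisfies (C.4) strictly, then no estimator improves the rate in (4), even if it is given the exact sites.*

**Remark 3.** The mesh and the intensity are fixed, and $\omega_c$ is arbitrary. Thus any finite number of nonparametric frequency bands, superimposed in (1), can be separated at the optimal rate. The decay rate is estimated without knowing the distance between any two sites, and the field may be differentiable.

We next relax (C.3) slightly. Fix $0<\alpha<2$ and put $\gamma=d+\alpha$. Let $\varphi\ge0$ be a smooth radial positive definite function supported in the unit ball, with $\varphi(0)=1$. Let $f_0$ be the spectral density of
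$$
C_0(h)=\int_0^1t^{\alpha-1}\varphi(h/t)\,dt .
$$
Then $f_0(\omega)=\int_0^1t^{\gamma-1}\hat\varphi(t\omega)\,dt$, where $\hat\varphi$ is the Fourier transform. So $f_0$ is positive and, at infinity, differs from a positive multiple $\phi_0|\omega|^{-\gamma}$ by a rapidly decreasing term. In particular $f_0\asymp(1+|\omega|)^{-\gamma}$.

For $b>0$, let $\mathcal G_b$ be the set of spectral densities whose covariance is supported in the unit ball and which satisfy
$$
|f(\omega)-f_0(\omega)|\le\tfrac12(1+|\omega|)^{-b}f_0(\omega).
$$
Each member is infinitely differentiable and equals $\phi_0|\omega|^{-\gamma}\{1+O(|\omega|^{-b})\}$ at infinity.

**Theorem 3.** *Assume (C.1), and fix $b>0$ and $\tau\ge0$. Let*
$$
r_N=\inf_{\tilde f}\sup_{f\in\mathcal G_b}E\int(\tilde f-f)^2,
$$
*where the infimum is over all estimators based on the gridized data. Then $r_N\to0$, but $N^\kappa r_N\to\infty$ for every $\kappa>0$.*

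**Remark 4.** With exact sites this problem is nearly parametric for large $b$. The Fourier coefficients $f(j/2)$ of $C$ on $[-1,1]^d$ have unbiased estimators of variance $O(1/N)$, obtained by summing over pairs of nearby sites. Use these for $|j|\le K$, and use $f_0(j/2)$ otherwise. The risk is $O(K^d/N+K^{d-2\gamma-2b})$, which is $O(N^{-1+d/(2\gamma+2b)})$ for the best $K$. The slow rate in Theorem 3 is thus caused by rounding.

## 4. An example

Take $d=1$ and the exponential covariance used in the simulations of [5]. Put
$$
g(h)=(\cos2\pi h-\cos4\pi h)\,1_{\{|h|\le1\}},\qquad C_\pm(h)=e^{-|h|}\pm\epsilon g(h).
$$
The Fourier transform of $g$ is
$$
-\frac{3\omega\sin2\pi\omega}{\pi(\omega^2-1)(\omega^2-4)}.
$$
Hence $C_\pm$ are covariances for small $\epsilon>0$. Their spectral densities have the same leading tail, but differ at every frequency in $(0,\frac12)$.

We have $g(0)=0$, and $g$ is orthogonal to the affine functions on $[0,1]$ and on $[-1,0]$. The two models therefore have identical second moments after gridization. An estimator whose limit depends only on these moments cannot be consistent for both, even below the Nyquist frequency.

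A fourth moment already separates them. With $r=1$, $m_1=2$ and $z_0=z_1=0$, the two values of (2) differ by
$$
16\epsilon\rho^2\int_0^1(1-h)e^{-h}g(h)\,dh\approx0.47\,\epsilon\rho^2 .
$$

## 5. Discussion Remarks

The aliasing in (1) comes from reducing the data to second moments. When the individual values in each cell are kept, the spectrum of a Gaussian field is identified. Under the semiparametric model it can also be estimated at the rate available with exact sites.

The results have limits. The integer $p_0$ and the constant in Theorem 2 come from a compactness argument and are not explicit. High moments can have large variance, and we make no claim about finite-sample performance. Gaussianity is used in (2), and the rates are proved only for the cubic grid. The exact order of $r_N$ in Theorem 3 remains open.

## Appendix A. Proof of Theorem 1

**Part (a).** Suppose that $(C,\tau)$ and $(\tilde C,\tilde\tau)$ give the same $\sigma^2$ and the same moments (2). This follows from equality of the distributions and, for the nodes $\mathbb Z^d$, from equality of the $\mu_A$. A tilde marks quantities computed from $\tilde C$.

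Let $g\ge0$ be continuous on $[-\sigma^2,\sigma^2]$ and vanish near zero. By (C.2), the functions $F=g\circ C$ and $\tilde F=g\circ\tilde C$ are continuous, even and compactly supported. Put
$$
v_z(u)=\int_{Q_z}F(s-u)\,ds=\int F(h)\,1\{q(u+h)=z\}\,dh .
$$
Fix a cell $Q_{z_0}$ and give it the uniform distribution. Polynomials without constant term approximate $g$ uniformly. So by (2), every finite vector of the $v_z$ has the same moments as the corresponding vector of the $\tilde v_z$. These vectors are bounded, so they have the same distribution.

Define the continuous map
$$
\xi(u)=\sum_zz\,v_z(u)=\int F(h)\,q(u+h)\,dh .
$$
Only finitely many terms of the sum are nonzero on $Q_{z_0}$. Hence $(\xi,v_z)$ and $(\tilde\xi,\tilde v_z)$ have the same distribution for each $z$.

The function $\Phi(x)=\max_z(z\cdot x-|z|^2/2)$ is finite and convex, and $\nabla\Phi=q$ almost everywhere. Since $F\ge0$, the map $\xi$ is the gradient of the convex function $\int F(h)\Phi(u+h)\,dh$. The same holds for $\tilde\xi$.

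McCann's theorem [16] states that two gradients of convex functions which push an absolutely continuous probability measure to the same measure agree almost everywhere for it. By continuity, $\xi=\tilde\xi$ on $Q_{z_0}$.

We next show that $v_z$ is a function of $\xi$. Suppose $x$ and $x'$ have unique and different nearest nodes. Adding the two inequalities that express this gives
$$
\{q(x)-q(x')\}\cdot(x-x')>0 .
$$
If $\xi(u)=\xi(u')$, then
$$
\int F(h)\{q(u+h)-q(u'+h)\}\cdot(u-u')\,dh=0 .
$$
So $q(u+h)=q(u'+h)$ for almost every $h$ with $F(h)>0$, and therefore $v_z(u)=v_z(u')$. Since the cell is compact, $v_z=\Gamma\circ\xi$ on it for a continuous function $\Gamma$ on $\xi(Q_{z_0})$.

Equality of the joint distributions now gives $\tilde v_z=\Gamma\circ\tilde\xi=\Gamma\circ\xi=v_z$ almost everywhere on $Q_{z_0}$. As $z_0$ was arbitrary, $(F-\tilde F)*1_{Q_z}=0$ on $\mathbb R^d$. The Fourier transform of $1_{Q_z}$ is a nonzero entire function, so $F=\tilde F$.

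Take $g(t)=(t-\epsilon)_+$ and $g(t)=(-t-\epsilon)_+$, and let $\epsilon\downarrow0$. This gives $C=\tilde C$. Finally, $\tau^2=\sigma^2-C(0)$.

**Part (b).** The distribution determines $\sigma^2$ and, for $k\ne0$,
$$
E\{H_m(Y_0)H_m(Y_k)\}=m!\,E\{C(k+U_k-U_0)^m\} .
$$
With $F$ and $\tilde F$ as above, it follows that
$$
\int(F-\tilde F)(h)\,e^{-|h|^2/(4\varsigma^2)}\,e^{k\cdot h/(2\varsigma^2)}\,dh=0,\qquad k\in\{1,2,\dots\}^d .
$$
The functions $e^{k\cdot h/(2\varsigma^2)}$ span an algebra that separates points and vanishes nowhere. By the Stone–Weierstrass theorem it is dense in the continuous functions on the compact support of $F-\tilde F$. Thus $F=\tilde F$, and we finish as in (a). ∎

## Appendix B. Proof of Theorem 2

Constants $c$ may depend on $\mathcal F$, $\rho$ and the lists and radii involved. They do not depend on $N$ or on the member of $\mathcal F$.

### B.1 Preliminaries

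Put $\|V\|_a^2=\int(1+|h|)^{2a}V(h)^2\,dh$. For sequences on $\mathbb Z^d$ we use the same notation with a sum. For $k\in\mathbb Z^d$, put $V^{[t]}(k)=\sup_{|h-k|\le t}|V(h)|$.

Call $U$ *band-limited* if its Fourier transform is supported in $\{|\omega|\le\omega_c\}$. Then $U=U*\zeta$ for a fixed Schwartz function $\zeta$. The Cauchy–Schwarz inequality and the bound $(1+|k|)^{2a}\le(1+|h|)^{2a}(1+|k-h|)^{2|a|}$ give, for fixed $a$ and $t$,
$$
\|U^{[t]}\|_a+\big\||\nabla U|^{[t]}\big\|_a\le c\|U\|_a. \tag{B.1}
$$

Let $\chi$ be smooth and radial, zero near the origin, and equal to one for $|\omega|\ge\omega_c$. Let $K_\theta$ be the inverse Fourier transform of $\phi|\omega|^{-\gamma}\chi(\omega)$. Every covariance in the model can be written as
$$
C=G+K_\theta,\qquad G\text{ band-limited}.
$$
All $\omega$-derivatives of $\chi(\omega)|\omega|^{-\gamma}\log^j|\omega|$ are integrable. Hence $K_\theta$ and its first two $\theta$-derivatives are bounded by $c_l(1+|h|)^{-l}$ for every $l$, uniformly on $\Theta$. With (C.4), (B.1) and $\beta>d/2$, this gives
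$$
\|G\|_\beta\le c,\qquad \|C^{[t]}\|_\beta\le c,\qquad\sum_kC^{[t]}(k)\le c. \tag{B.2}
$$
By the Arzelà–Ascoli theorem and Fatou's lemma, $\mathcal F$ is compact for uniform convergence of $G$ together with convergence of $(\theta,\tau)$. All the moments in (3) are continuous in this topology, so the minimum exists.

Every covariance in the model satisfies
$$
C(h)\ne0\quad\text{for almost every }h. \tag{B.3}
$$
Indeed, $f$ differs from a regularization of $\phi|\omega|^{-\gamma}$ by a compactly supported distribution. So $C$ is an entire function plus a multiple of $|h|^{\gamma-d}$ or of $|h|^{\gamma-d}\log|h|$ [21, Chapter II]. It is therefore real analytic away from the origin, and it is positive near the origin.

Let each of $Z$ and $Z'$ be a statistic $S_A(j)$ or a product of two such statistics. Let $\mathcal E$ and $\mathcal E'$ be the sets of nodes they use. Their covariance is always bounded. If $\mathcal E$ and $\mathcal E'$ are disjoint, their conditional means given the sites are independent. By Isserlis' formula, every term of their conditional covariance contains a factor linking the two sets. Poisson counts have all moments, so in this case
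$$
|\operatorname{Cov}(Z,Z')|\le c\max_{j\in\mathcal E,\,j'\in\mathcal E'}C^{[\sqrt d]}(j-j').
$$
Put $R_{AB}(k)=\mu_{AB}(k)-\mu_A\mu_B$. Summing the last bound and using (B.2), we obtain, uniformly in $|k|\le T$,
$$
\|R_{AB}\|_\beta\le c,\qquad \operatorname{Var}\hat\mu_A+\operatorname{Var}\hat\mu_{AB}(k)\le c/N. \tag{B.4}
$$

### B.2 A stability lemma

Given two members of $\mathcal F$, write $\Delta$ for the difference between their values of any quantity. Put
$$
\delta_a=\|\Delta G\|_a+|\Delta\theta|+|\Delta\sigma^2|,\qquad
D_{p,a}^2=\sum_A(\Delta\mu_A)^2+\sum_{A,B}\|\Delta R_{AB}\|_a^2,
$$
where the sums run over the first $p$ lists.

**Lemma.** *There are $p_0$ and $c$ such that $\delta_a\le cD_{p_0,a}$ for $a\in\{0,-\beta\}$ and all pairs in $\mathcal F$.*

*Proof.* Since $D_{p,a}$ increases with $p$, we may treat the two values of $a$ separately. Suppose the claim fails. Then for each $p$ there is a pair, with covariances $C_p$ and $\tilde C_p$, whose distance $\epsilon_p=\delta_a$ satisfies $D_{p,a}<\epsilon_p/p$. The $\epsilon_p$ are positive and bounded. For all fixed lists $A$ and $B$,
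$$
\Delta\mu_A=o(\epsilon_p),\qquad\|\Delta R_{AB}\|_a=o(\epsilon_p). \tag{B.5}
$$
In particular, $\Delta\sigma^2=o(\epsilon_p)$. The quantities $\mu_A$ and $\|R_{AB}\|_a$ are bounded. So (B.5) also holds for the means and covariances of statistics built from Hermite polynomials, where each model uses its own $\sigma^2$.

*Step 1: a limiting direction.* Pass to a subsequence along which both members of the pair converge. By (B.5) and Theorem 1(a), the limits coincide. Let $C$ and $\theta$ belong to this common limit. Put
$$
U_p=\Delta G/\epsilon_p,\qquad V_p=\Delta C/\epsilon_p .
$$
We have $\|U_p\|_a\le1$. By (B.1), along a further subsequence $U_p$ converges locally uniformly, and as a tempered distribution, to a band-limited function $U$ with $\|U\|_a\le1$. We may also assume that $\Delta\theta/\epsilon_p\to\dot\theta$. Then $V_p$ converges locally uniformly to the even continuous function
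$$
V=U+\dot\theta\cdot\nabla_\theta K_\theta .
$$
Since $\|V\|_{-\beta}$ and $\|C\|_\beta$ are finite, $CV$ is integrable.

*Step 2: the limiting direction is zero.* Let $v_{m,k}$ be the leaf functions of $C$, and put
$$
\dot v_{m,k}(u)=m\int_{Q_k}(C^{m-1}V)(s-u)\,ds .
$$
Let $P$ be a polynomial in a finite vector $v$ of leaf functions. By (2) and (B.5), $\Delta\int_QP(v)\,du=o(\epsilon_p)$. Dividing by $\epsilon_p$ and taking limits gives
$$
\int_Q\nabla P(v(u))\cdot\dot v(u)\,du=0. \tag{B.6}
$$
This identity persists when components of $(v,\dot v)$ are replaced by linear combinations, or by bounded pointwise limits of linear combinations.

The maps $b_L(x)=x\min\{1,(2-|x|/L)_+\}$ are odd, compactly supported and uniformly Lipschitz. Since $C^2$ is even,
$$
\sum_kb_L(k)v_{2,k}(u)=\int C(h)^2\{b_L(q(u+h))-b_L(h)\}\,dh .
$$
The expression in braces is bounded uniformly in $L$, $h$ and $u\in Q$. The same identity holds for $\dot v_{2,k}$, with $2CV$ in place of $C^2$. Letting $L\to\infty$, we may use in (B.6) the pair
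$$
\xi(u)=\int C(h)^2\{q(u+h)-h\}\,dh,\qquad
\dot\xi(u)=2\int C(h)V(h)\{q(u+h)-h\}\,dh .
$$

On the cubic grid, $\xi_i$ and $\dot\xi_i$ are continuous functions of $u_i$ alone. By (B.3), $\xi_i$ is strictly increasing. Hence polynomials in $\xi_i$ are dense in the continuous functions of $u_i$, and polynomials in $\xi$ are dense in the continuous functions on $Q$.

Applying (B.6) to polynomials in $\xi_i$ gives $\dot\xi_i=0$. Applying it to $P(\xi)v_{2,k}$ then gives $\int_QP(\xi)\dot v_{2,k}=0$ for every $P$. Thus $\dot v_{2,k}=0$ on $Q$ for every $k$, which says that $(CV)*1_Q=0$. Taking Fourier transforms gives $CV=0$, and so $V=0$ by (B.3).

For $|\omega|>\omega_c$, the Fourier transform of $V$ is $(\dot\phi-\phi\dot\gamma\log|\omega|)|\omega|^{-\gamma}$. Therefore $\dot\theta=0$ and $U=0$. We have shown that
$$
\|U_p\|_a\to1,\qquad V_p\to0\text{ locally uniformly},\qquad \|(V_p-U_p)^{[t]}\|_a\to0. \tag{B.7}
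$$

*Step 3: the difference cannot escape to large lags.* To a monomial $P=\prod_{i=1}^rv_{m_i,k_i}$, with $r\ge0$ and $M=\sum m_i$, attach a star with one spare leg:
$$
\Psi_P(j)=\frac1{(M+1)!\,\rho^{r+1}}\sum^{\ne}_{s_0\in Q_j,\ s_i\in Q_{j+k_i}}H_{M+1}(Y_{s_0})\prod_{i=1}^rH_{m_i}(Y_{s_i}).
$$
Extend the definition linearly to polynomials. Each star has an odd number of legs, so $E\Psi_P(j)=0$.

For large $|k|$, the statistics $\Psi_P(0)$ and $\Psi_{P'}(k)$ use different cells. Every pairing in their covariance links the two stars at least once. If there is exactly one link, it joins the two centres, because each centre has more legs than all its leaves together. Consequently,
$$
\operatorname{Cov}\{\Psi_P(0),\Psi_{P'}(k)\}
=\int_Q\int_QP(v(u))P'(v(u'))\,C(k+u'-u)\,du\,du'+\mathcal R(k). \tag{B.8}
$$
Here $P'$ is a second polynomial. For some fixed $t$, the remainder $\mathcal R(k)$ is a finite combination of integrals over fixed bounded sets. Each integrand is a product of factors $C(h)$ and of at least two factors $C(k+h)$, with every $|h|\le t$.

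Subtract (B.8) for $\tilde C_p$ from (B.8) for $C_p$, changing one factor at a time, and divide by $\epsilon_p$. Put $W(u,u')=P(v(u))P'(v(u'))$, computed from the limit $C$. The result differs from $\iint W(u,u')V_p(k+u'-u)\,du\,du'$ by at most
$$
o(1)\big(C_p^{[t]}+\tilde C_p^{[t]}+V_p^{[t]}\big)(k)+c\big(C_p^{[t]}+\tilde C_p^{[t]}\big)(k)\,V_p^{[t]}(k),
$$
where $o(1)$ is uniform in $k$.

Both terms tend to zero in $\|\cdot\|_a$. For the first, use (B.2) and the boundedness of $\|V_p^{[t]}\|_a$. The second is at most $c(1+|k|)^{-\beta}V_p^{[t]}(k)$, and $V_p^{[t]}(k)\to0$ for each $k$. The finitely many small lags omitted in (B.8) are covered by (B.7). From (B.5) and (B.7) we conclude that
$$
\Big\|\,k\mapsto\int_Q\int_QW(u,u')\,U_p(k+u'-u)\,du\,du'\Big\|_a\longrightarrow0. \tag{B.9}
$$

The leaf functions separate the points of $Q$, because $\xi$ does. The norm in (B.9) is at most $c\sup|W|$ by (B.1). So the Stone–Weierstrass theorem extends (B.9) to every continuous $W$ on $Q\times Q$.

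Fix $x\in Q$ and $\eta>0$. Take for $W$ a continuous probability density supported within $\eta$ of $(0,x)$. The gradient bound in (B.1) gives
$$
\limsup_p\|k\mapsto U_p(k+x)\|_a\le c\eta .
$$
Hence this norm tends to zero for each $x$. It is bounded uniformly in $x$ and $p$, so integrating its square over $Q$ gives $\|U_p\|_a\to0$. This contradicts (B.7). ∎

### B.3 The upper bounds

We have $\sum_{|k|\le T}w_k\le c$. By (B.4), the criterion (3) at the true parameter therefore has expectation at most $c/N$.

Let $\Delta$ compare the estimate with the truth. The minimizing property, the triangle inequality and the boundedness of the $\mu_A$ give
$$
E\Big[\sum_A(\Delta\mu_A)^2+\sum_{A,B}\sum_{|k|\le T}w_k\{\Delta R_{AB}(k)\}^2\Big]\le c/N .
$$
For $|k|>T$ we have $w_k\le2T^{-d}$. Both parameters lie in $\mathcal F$, so by (B.4) the omitted lags contribute at most $cT^{-d-2\beta}=c/N$. The lemma now yields
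$$
E\big(\delta_{-\beta}^2+T^{-d}\delta_0^2\big)\le c/N .
$$
By Parseval's identity, $\|\hat f-f\|_{L^2}\le c\delta_0$, which proves (4). By (B.1), $|\Delta C(h)|\le c(1+|h|)^\beta\delta_{-\beta}$. Together with $\tau^2=\sigma^2-C(0)$, this proves (5).

### B.4 The lower bound

Let $(f_*,\tau)\in\mathcal F$ satisfy (C.4) strictly. The density $f_*$ is continuous and is positive on $|\omega|=\omega_c$. So it is bounded below on some ball inside $\{|\omega|<\omega_c\}$ that is disjoint from its reflection in the origin.

Place $m\asymp T^d$ disjoint smooth bumps of width of order $1/T$ and height $\lambda T^{-\beta}$ in this ball. Add any subset of them, with their reflections, to $f_*$. The perturbation has Sobolev norm of order $\beta$ at most $c\lambda$, so the result lies in $\mathcal F$ for small $\lambda$. The Varshamov–Gilbert bound provides at least $2^{m/8}$ such densities with pairwise squared $L^2$ distances at least $c\lambda^2T^{-2\beta}$.

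Each density lies between $(1\pm c\lambda T^{-\beta})f_*$. Given the exact sites, the covariance matrices obey the same bounds. The conditional Kullback–Leibler divergence from $f_*$ is therefore at most $c\lambda^2T^{-2\beta}$ times the number of sites. Its mean is at most $c\lambda^2NT^{-2\beta}=c\lambda^2T^d$.

For small $\lambda$, Fano's inequality [22, Chapter 2] gives a minimax risk of order at least $T^{-2\beta}=N^{-2\beta/(2\beta+d)}$. ∎

## Appendix C. Proof of Theorem 3

**Consistency.** The covariances of $\mathcal G_b$ have a common compact support and form a compact set in the uniform norm. Fix $\epsilon>0$. By Theorem 1(a) and compactness, there are $p$ and $\epsilon'>0$ with the following property: two members whose first $p$ means $\mu_A$ differ by at most $\epsilon'$ are within $\epsilon$ in $L^2$.

The field has finite range, so the sample means have variance $O(1/N)$. Minimum distance estimation then gives $\limsup r_N\le\epsilon^2$. Hence $r_N\to0$.

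**Lower bound.** Adding noise cannot help, so take $\tau=0$. Fix a small $\eta>0$. We construct two asymptotically indistinguishable members of $\mathcal G_b$ at $L^2$ distance at least $cN^{-c_*\eta}$, where $c_*$ depends only on $d$, $\alpha$ and $b$.

*Step 1: perturbations.* Let $\delta\asymp N^{-\eta}$ be the reciprocal of an odd integer, so that the cells of $\delta\mathbb Z^d$ subdivide those of $\mathbb Z^d$. Let $\psi$ be smooth, even and supported in the unit ball, with
$$
|\hat\psi(\omega)|\le c_1\delta^b(1+|\omega|)^{-\gamma-b}. \tag{C.a}
$$
Put $C_\psi(h)=C_0(h)+\delta^\alpha\psi(h/\delta)$. Its Fourier transform is $f_\psi(\omega)=f_0(\omega)+\delta^\gamma\hat\psi(\delta\omega)$. For a small fixed $c_1$, we have $f_\psi\in\mathcal G_b$ and $|\hat\psi|\le f_0/2$.

After rescaling, the field can be represented as
$$
\delta^{-\alpha/2}X(\delta x)=\Xi(x)+Z(x),
$$
with independent Gaussian summands. The field $Z$ has covariance $C_0+\psi$, which vanishes for $|h|\ge1$. The field $\Xi$ has covariance $\int_1^{1/\delta}t^{\alpha-1}\varphi(h/t)\,dt$, which does not involve $\psi$. In the new coordinates, the fine cells are unit cubes and the sites have intensity $\rho\delta^d$.

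*Step 2: side information.* Reveal the whole field $\Xi$ and the fine cell of each site. This can only lower the minimax risk.

Join two sites if their fine cells coincide or touch, and call the connected components clusters. Given the side information, the values in different clusters are independent. Fix an integer $r$ with $\eta dr>1$. The expected number of connected sets of $r+1$ sites is $O(N\delta^{dr})=o(1)$.

Each derivative of $\Xi$ of order $j\ge1$ has variance at most $c_j\int_1^\infty t^{\alpha-1-2j}\,dt$. This is finite because $\alpha<2$. By Sobolev embedding and Borell's inequality, its supremum over a unit cube has Gaussian tails, uniformly in $N$. The rescaled region meets polynomially many unit cubes.

Thus, for any fixed $J$, the following hold with probability tending to one:

- there are at most $2\rho N$ sites;
- each cluster has at most $r$ sites;
- all derivatives of $\Xi$ of orders $1,\dots,J$ are bounded by $\log N$ within sup-distance $r+2$ of the region.

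We work on this event, which depends only on the side information.

*Step 3: one cluster.* Consider a cluster of $l\le r$ sites, and translate it so that its first cell is $Q$. Its positions $x=(x_1,\dots,x_l)$ are uniform on a product of unit cells. The number of possible products is bounded.

Discard the configurations in which two points are closer than $N^{-2}$. They have volume $O(N^{-2})$. For $i\ge2$, let $x_{\pi(i)}$ be the point nearest to $x_i$ among $x_1,\dots,x_{i-1}$. Let $\ell_i$ be the power of two with $\ell_i\le|x_i-x_{\pi(i)}|<2\ell_i$. The values of $\pi$ and the $\ell_i$ divide the remaining configurations into $O(\log^rN)$ pieces.

On each piece, define the invertible linear map
$$
Ly=\Big(y_1,\ \ell_2^{-\alpha/2}(y_2-y_{\pi(2)}),\ \dots,\ \ell_l^{-\alpha/2}(y_l-y_{\pi(l)})\Big).
$$
It satisfies $\|L\|\le cN^2$. Subtract $\Xi(0)$ from every value and apply $L$. Given $x$, the result is Gaussian, with mean and covariance
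$$
m(x)=L\{\Xi(x_i)-\Xi(0)\}_i,\qquad \Gamma_\psi(x)=L\{(C_0+\psi)(x_i-x_j)\}_{ij}L^{\mathsf T}.
$$
Since $\alpha<2$, the gradient bound on $\Xi$ gives $|m(x)|\le c\log N$.

The eigenvalues of $\Gamma_\psi(x)$ lie in a fixed compact subset of $(0,\infty)$. To see this, note that the spectral density of $Z$ is of order $(1+|\omega|)^{-d-\alpha}$. Hence $E\{Z(u)-Z(u')\}^2\le c|u-u'|^\alpha$, and the diagonal of $\Gamma_\psi(x)$ is bounded.

For the lower bound we use Pitt's argument [23]. Let $\zeta$ be smooth and supported in the open unit ball, with $\zeta(0)=1$. Take any coefficients $a_1,\dots,a_i$ with $a_i=1$. Fourier inversion and the Cauchy–Schwarz inequality give
$$
1=\Big|\sum_{j\le i}a_j\,\zeta\Big(\frac{x_j-x_i}{\ell_i}\Big)\Big|^2\le c\,\ell_i^{-\alpha}\operatorname{Var}\sum_{j\le i}a_jZ(x_j).
$$
So the conditional variance of $Z(x_i)$ given the earlier values is at least $c\ell_i^\alpha$. It follows that $\det\Gamma_\psi(x)\ge c$, which proves the claim about the eigenvalues.

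*Step 4: few numbers determine the law of a cluster.* Let $D=\lceil N^\epsilon\rceil$, where $\epsilon>0$ is chosen below. We use Jackson's theorem: a $C^J$ function on a fixed cube is uniformly approximated by a polynomial of degree at most $D$, with error at most $cD^{-J}$ times its $C^J$ norm. The usual proof by convolution applies equally to Banach-valued functions.

First approximate $\Xi-\Xi(0)$ on $[-r-1,r+1]^d$. For $J$ large in terms of $\epsilon$, this changes $m(x)$ by $O(N^{-2})$. It therefore changes the Gaussian law by $O(N^{-2})$ in total variation.

Next regard the $N(m,\Gamma)$ density as an $L^1(\mathbb R^l)$-valued function of $(m,\Gamma)$. Its derivatives are bounded uniformly in $m$ and over compact sets of positive definite $\Gamma$. Multiply it by a smooth cutoff in $\Gamma$, rescale $m$ by $\log N$, and apply Jackson's theorem again. On the range that we need, the error is $O\{(\log N/D)^J\}$, which is $O(N^{-2})$ for large $J$.

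Compose the two polynomials, integrate over each piece, undo the affine change of values, and add over the pieces. Their volumes sum to at most one. Up to $O(N^{-2})$ in total variation, the law of the cluster is thus a linear combination of the numbers
$$
\int_{\rm piece}x^\nu\prod_{i\le j}\{(C_0+\psi)(x_i-x_j)\}^{\nu_{ij}}\,dx, \tag{C.b}
$$
with all exponents at most $D^2$. The coefficients are signed measures that do not depend on $\psi$. The numbers (C.b) do not depend on $\Xi$ or on where the cluster lies.

Over all cluster shapes and pieces, there are at most $c(\log N)^r(D^2+1)^{rd+r^2}$ such numbers. Choose $\epsilon$ so small that this is at most $M=\lceil N^\eta\rceil$ for large $N$. Then choose $J$.

*Step 5: matching the numbers.* Take $M+1$ even functions with disjoint supports in the unit ball. Each is a symmetric pair of copies of a fixed smooth radial bump, of height one and width of order $M^{-1/d}$. Let $\psi$ range over their linear combinations whose coefficient vector has Euclidean length $\lambda$. Then
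$$
\|\psi\|_{L^2}\asymp\lambda M^{-1/2},\qquad|\hat\psi(\omega)|\le c\lambda M^{(\gamma+b)/d}(1+|\omega|)^{-\gamma-b}.
$$
So (C.a) holds with $\lambda=c_2\delta^bM^{-(\gamma+b)/d}$, for a small constant $c_2$.

The numbers (C.b) define a continuous map from this $M$-dimensional sphere to $\mathbb R^M$. By the Borsuk–Ulam theorem, they coincide at some pair $\psi$ and $-\psi$.

For this pair, the laws of each cluster differ by $O(N^{-2})$ in total variation. There are at most $2\rho N$ conditionally independent clusters, and the side information has the same law under both models. So the total variation distance between the two experiments tends to zero. On the other hand,
$$
\|f_\psi-f_{-\psi}\|_{L^2}=2\delta^{\alpha+d/2}\|\psi\|_{L^2}\ge cN^{-c_*\eta},
\qquad c_*=\alpha+\frac{d+1}2+b+\frac{\gamma+b}d .
$$
Le Cam's two-point inequality [22, Chapter 2] gives $r_N\ge cN^{-2c_*\eta}$ for large $N$. Choosing $\eta<\kappa/(2c_*)$ completes the proof. ∎
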